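# Moving least-square regression without saturation: inverse-square weights and the critical dimension four

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized least-square regression with a fixed kernel of finite smoothness saturates: beyond a certain regularity of the regression function, its learning rate stops improving. We ask whether the positive weights of the moving least-square (MLS) method can remove this effect. We study the weight $1/(1+|x-t|^2)$ with a Matérn-type kernel on a closed manifold of dimension $\tau$. For $\tau\ge5$, both the $l^2$-coefficient scheme and the kernel ridge scheme attain the minimax rate for every regularity order $r\ge1$. For $\tau=4$ they do so up to a logarithm. For $\tau\ge4$ and $1<q<2$, a recentred $l^q$-regularizer gives rates arbitrarily close to $O(m^{-1})$. For $\tau\le3$, the $l^2$ scheme saturates whatever the window width and the regularization parameter. The main tool is a maximum principle for operators.

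**MSC:** 68T05; 68Q32; 62G08

**Keywords:** Moving least-square method; Coefficient regularization; Saturation; Inverse distance weight; Learning rate

## 1 Introduction

The moving least-square (MLS) method predicts at a point by solving a least-square problem in which nearby samples count most. It grew out of work on scattered data by Shepard [1], McLain [2], and Lancaster and Šalkauskas [3]. Wang, Xiang and Zhou [4] analysed it as a learning algorithm. Tong and Wu [5] combined it with a kernel norm penalty, and Guo and Ye [6] with an $l^q$ penalty on the coefficients.

Let $X\subset\mathbb R^n$ be compact. Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be an independent sample from a probability measure $\rho$ on $X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho$. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$, and put $K_t=K(\cdot,t)$. For a query point $x$, a weight function $\Phi$ and a window width $\sigma$, write $\Phi_x(t)=\Phi(x/\sigma,t/\sigma)$.

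The scheme of [5] defines $f_{\mathbf z,\lambda}(x)$ as the value at $x$ of the solution of

$$\min_{f\in\mathcal H_K}\ \frac1m\sum_{i=1}^m\Phi_x(x_i)(f(x_i)-y_i)^2+\lambda\|f\|_K^2. \tag{1.1}$$

The scheme of [6] defines $f_{\mathbf z,\eta}(x)$ as the value at $x$ of the solution of

$$\min_{f=\sum_i\alpha_iK_{x_i}}\ \frac1m\sum_{i=1}^m\Phi_x(x_i)(f(x_i)-y_i)^2+\eta\sum_{i=1}^m|\alpha_i|^q. \tag{1.2}$$

Let $L$ be the integral operator of $K$ on $L^2_{\rho_X}$. Regularity of order $r$ means $L^{-r}f_\rho\in L^2_{\rho_X}$. With $\Phi\equiv1$, scheme (1.1) is kernel ridge regression, and Li, Zhang and Lin [7] proved that its rate cannot improve beyond $r=1$. For (1.2) with $\Phi\equiv1$ and $q=2$, the known rates stop improving at $r=2$; see [8, 9].

The existing bounds for the moving schemes also stop improving. Their exponents in [5, 6] are at most $1/(1+\tau)$ for $\tau$-dimensional inputs. The faster rate stated in [6] under a norming condition is the same for all $r\ge1/2$. The established remedies for saturation change the spectral filter [10], refit residuals [11], or let the kernel vary with $m$ [12].

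In this paper we ask: **can the moving weight alone remove saturation, with the kernel and the penalty unchanged?** We show that it can. We use

$$\Phi(x,t)=\frac1{1+|x-t|^2}, \tag{1.3}$$

which meets the conditions on weight functions in [6], with $\sigma$ so small that only the inverse-square tail matters. For the $l^2$ scheme, this weight removes saturation exactly when the inputs have dimension at least four.

The closest work on inverse distance weights is that of Belkin, Rakhlin and Tsybakov [13] and of Chhor, Sigalla and Tsybakov [14]. They show that singular weights make local constant and local polynomial estimators interpolate while keeping their usual rates. As in those papers, square integrability of the weight controls the variance. There the approximation order is set by the polynomial degree, whereas here the weight itself raises it without bound. Our proof of this uses the dissipation inequality for Lindblad generators [15].

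Section 2 states the results, Sect. 3 the error estimates, and Sect. 4 derives the former from the latter. Section 5 lists what remains open. The estimates are proved in the appendices.

## 2 Main result

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2_{\rho_X}$, and $\pi_M$ for truncation to $[-M,M]$. The weight is always (1.3), and $\sigma=\infty$ means $\Phi_x\equiv1$. The following two conditions are assumed throughout.

**Definition 2.1** The pair $(X,\rho_X)$ is *smooth of dimension $\tau\ge1$* if $X$ is a compact $\tau$-dimensional $C^\infty$ submanifold of $\mathbb R^n$ without boundary and $\rho_X$ has a positive $C^\infty$ density.

The balls $B(x,s)=\{t\in X:|t-x|\le s\}$ then satisfy $\rho_X(B(x,s))\asymp s^\tau$ for $s\le1$. In particular, the condition $L_\tau$ of [6] holds.

**Definition 2.2** The kernel $K$ is *elliptic of index $\gamma>\tau$* if $L$ is an injective elliptic pseudodifferential operator of order $-\gamma$.

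**Example** The Matérn kernel of smoothness $s>0$, restricted to $X$, is elliptic of index $\tau+2s$. Indeed, in every dimension $d$ its radial profile has Fourier transform $c(1+|\xi|^2)^{-s-d/2}$. Taking $d=n$ gives injectivity. The kernel is smooth off the diagonal. Near the diagonal, in local coordinates $x',t'$, we have $|x-t|^2=(x'-t')^TG(x',t')(x'-t')$ with $G$ smooth and positive definite. Taking $d=\tau$ then represents $K$ by the elliptic amplitude $c(\det G)^{-1/2}(1+\xi^TG^{-1}\xi)^{-s-\tau/2}$.

Put $m_*=m$ if $\tau\ge5$, and $m_*=m/\log m$ if $\tau=4$.

**Theorem 2.1** *Let $\tau\ge4$, $r\ge1$, $L^{-r}f_\rho\in L^2_{\rho_X}$ and $m\ge3$. Take*

$$q=2,\qquad \sigma=m^{-1/2},\qquad h=m_*^{-1/(2r\gamma+\tau)},\qquad \eta=h^{2\gamma-2}.$$

*Then*

$$\mathbb E\|\pi_M(f_{\mathbf z,\eta})-f_\rho\|^2\le C\,m_*^{-\frac{2r\gamma}{2r\gamma+\tau}}. \tag{2.1}$$

*The same bound holds for $f_{\mathbf z,\lambda}$ with $\lambda=h^{\gamma-2}/m$. The constant depends only on $X,\rho_X,K,M,r$ and a bound for $\|L^{-r}f_\rho\|$.*

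**Remark 2.1** The regularity condition says that $f_\rho$ lies in the Sobolev space $H^{r\gamma}(X)$. Hence (2.1) is the classical minimax rate [16] when $\tau\ge5$. The algorithm uses no knowledge of the density.

For example, take $K(x,t)=e^{-|x-t|}$ and $\tau=5$, so that $\gamma=6$. Unweighted kernel ridge regression cannot exceed the exponent $12/17$. Both moving schemes attain $12r/(12r+5)$ for every $r\ge1$.

For $q<2$ we allow the penalty to be recentred. The case $c=0$ below is (1.2) itself, and any $c>\|L^{-1}f_\rho\|_\infty$ is admissible.

**Theorem 2.2** *Let $\tau\ge4$, $1<q<2$, $m\ge3$, and $L^{-r}f_\rho\in L^2_{\rho_X}$ for an even integer $r\ge4$. Let $c\in\mathbb R$ be such that $L^{-1}f_\rho+c$ has no zero, and use the penalty $\eta\sum_i|\alpha_i+c/m|^q$ in (1.2). With $\sigma=m^{-1/2}$ and $\eta=\frac2q m^{q-2}m_*^{-1/r}$,*

$$\sup_{x\in X}\mathbb E|\pi_M(f_{\mathbf z,\eta})(x)-f_\rho(x)|^2\le C\,m_*^{-(1-2/r)},$$

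*where $C$ does not depend on $m$.*

The last theorem shows that both the dimension restriction and the narrow window are needed.

**Theorem 2.3** *Let $q=2$. There are $\varepsilon>0$ and $n+3$ measures on $X\times[-M,M]$, with marginal $\rho_X$ and $C^\infty$ regression functions, with the following property. For all large $m$ and all $\eta>0$, one of them satisfies*

$$\mathbb E\|\pi_M(f_{\mathbf z,\eta})-f_\rho\|^2\ge m^{-1+\varepsilon},$$

*provided that either*

(a) *$\tau\le3$ and $0<\sigma\le\infty$, or*

(b) *$\tau$ is arbitrary and $m^{-1/5}\le\sigma\le\infty$.*

Thus the $l^2$ scheme with weight (1.3) can be tuned to learn all smooth functions with exponents arbitrarily close to $1$ if and only if $\tau\ge4$. The unweighted scheme cannot do so in any dimension.

## 3 Error analysis

This section states the estimates, whose proofs are in the appendices. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $m$, $h$, $\sigma$, the regularization parameters and the points of $X$.

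We use four standard facts about the Sobolev spaces $H^s=H^s(X)$; see [17].

**(F1)** For every real $s$, $L:H^s\to H^{s+\gamma}$ is an isomorphism and $\|f\|_{H^s}\asymp\|L^{-s/\gamma}f\|$. This follows from ellipticity, injectivity and self-adjointness, with interpolation and duality. In particular, $\mathcal H_K=H^{\gamma/2}$ embeds in a Hölder space.

**(F2)** Taking the commutator with multiplication by a smooth function lowers the order of a pseudodifferential operator by one.

**(F3)** For $b>\tau/2$, $0<h\le1$ and $t\in X$, the rescaled Sobolev inequality holds:

$$f(t)^2\lesssim h^{-\tau}\int_{B(t,h)}f^2\,d\rho_X+h^{2b-\tau}\|f\|_{H^b}^2.$$

**(F4)** For $s>\tau/2$ and $\psi\in C^\infty(\mathbb R)$, the map $g\mapsto\psi(g)$ is Lipschitz on bounded subsets of $H^s$.

For a function $F(t,y)$, put $PF=\int F\,d\rho$, $P_mF=\frac1m\sum_iF(x_i,y_i)$ and $\Delta=P_m-P$. Put also $LF=P[FK_t]$ and $\hat LF=P_m[FK_t]$. Let

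$$D_x(t)=\sigma^2+|x-t|^2,\qquad u_x=1/D_x,$$

so that $\Phi_x=\sigma^2u_x$. Functions are identified with their multiplication operators.

Dividing the objectives by $\sigma^2$ leads to the parameter

$$\mu=\frac{\lambda}{\sigma^2}\ \text{ for (1.1)},\qquad \mu=\frac{q\,\eta\, m^{1-q}}{2\sigma^2}\ \text{ for (1.2)}.$$

Let $j=1$ for (1.1) and $j=2$ for (1.2) with $q=2$. Write $f_{\mathbf z}$ for the corresponding estimator and set $A=L^j$. The data-free local fit is

$$f_x^*=A(\mu D_x+A)^{-1}f_\rho. \tag{3.1}$$

Since $|f_\rho|\le M$,

$$\mathbb E\|\pi_M(f_{\mathbf z})-f_\rho\|^2\lesssim\mathcal D+\mathcal S, \tag{3.2}$$

where the approximation error and the sample error are

$$\mathcal D=\int_X|f_x^*(x)-f_\rho(x)|^2d\rho_X(x),\qquad \mathcal S=\sup_{x\in X}\mathbb E\min\{1,|f_{\mathbf z}(x)-f_x^*(x)|^2\}.$$

The choice of weight is motivated by (3.1), which reads $f_x^*=f_\rho-\mu D_xA^{-1}f_x^*$. Since $D_x$ is smooth uniformly in $\sigma\le1$, this identity can be iterated. Every correction term then carries the factor $D_x$, which is only $\sigma^2$ at the one point where the fit is used. The first proposition gives the sharp form of this observation.

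**Proposition 3.1** *Let $j\gamma>2$, $r\ge1$, $0<h\le1$, $\mu=h^{j\gamma-2}$ and $\sigma\le h^{r\gamma+1}$. Then*

$$\mathcal D\lesssim h^{2r\gamma}\|L^{-r}f_\rho\|^2.$$

The dimension enters through the sample error. Put $\Lambda=1$ if $\tau\ge5$, and $\Lambda=1+\log(1/\sigma)$ if $\tau=4$.

**Proposition 3.2** *Let $\tau\ge4$, $L^{-1}f_\rho\in L^2_{\rho_X}$, $0<\sigma\le h\le1$ and $\mu=h^{j\gamma-2}$. Then*

$$\mathcal S\lesssim\frac{\Lambda}{mh^\tau}+\frac1{m^2h^{4\tau}}.$$

For $q<2$ the scheme is nonlinear. We use an approximate solution of the data-free problem as a stepping stone.

**Proposition 3.3** *Let $\tau,q,r,c$ and the penalty be as in Theorem 2.2. For $0<\sigma\le1$ and all sufficiently small $\mu$,*

$$\sup_{x\in X}\mathbb E\min\{1,|f_{\mathbf z,\eta}(x)-f_\rho(x)|^2\}\lesssim\mu^{r-2}+\frac{\Lambda}{m\mu^2}+\sigma^4.$$

The last proposition describes what an almost parametric rate would force.

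**Proposition 3.4** *Let $q=2$. There are $C_0,\varepsilon_0>0$ and $n+3$ measures on $X\times[-M,M]$, with marginal $\rho_X$ and $C^\infty$ regression functions, such that the following holds for $0<\varepsilon\le\varepsilon_0$ and large $m$. Suppose that some $\sigma\in(0,\infty]$ and $\eta>0$ make all $n+3$ expected errors smaller than $m^{-1+\varepsilon}$. Then there are $x,x_1,\dots,x_m\in X$ such that*

$$P_mB(t,s)\asymp s^\tau\qquad(t\in X,\ m^{-1/(2\tau)}\le s\le1), \tag{3.3}$$

$$\min\{1,\sigma^2\}\le m^{C_0\varepsilon-1/2},\qquad P_m\Phi_x^2\le m^{C_0\varepsilon}(P_m\Phi_x)^2. \tag{3.4}$$

## 4 Proof of the main result

*Proof of Theorem 2.1* For both schemes the stated parameters give $\mu=h^{j\gamma-2}$. Also $\sigma^2\le1/m_*=h^{2r\gamma+\tau}$, so Propositions 3.1 and 3.2 apply. We have $\Lambda/m\lesssim1/m_*$. Since $r\gamma>\tau$, we also have $mh^{3\tau}\ge1$. By (3.2), the error is at most a constant times

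$$h^{2r\gamma}+\frac1{m_*h^\tau}=2m_*^{-\frac{2r\gamma}{2r\gamma+\tau}}.\qquad\square$$

*Proof of Theorem 2.2* Here $\mu=m_*^{-1/r}$, and each term in Proposition 3.3 is $O(m_*^{-1+2/r})$. Bounded values of $m$ are absorbed in the constant. $\square$

*Proof of Theorem 2.3* Take $\varepsilon\le\varepsilon_0$ with $C_0\varepsilon<1/35$, and suppose that all $n+3$ errors are below $m^{-1+\varepsilon}$. The first inequality in (3.4) gives $\sigma<m^{-1/5}$. This settles (b).

Now let $\tau\le3$ and $s=m^{-1/7}$. Then $s\ge\sigma$ and $s\ge m^{-1/(2\tau)}$. By (3.3),

$$P_mu_x^2\gtrsim s^{\tau-4}\ge s^{-1}.$$

Splitting at the radius $s^{1/5}$ and using the Schwarz inequality inside the ball, we get

$$P_mu_x\le\big(P_mB(x,s^{1/5})\big)^{1/2}(P_mu_x^2)^{1/2}+s^{-2/5}\lesssim s^{1/10}(P_mu_x^2)^{1/2}.$$

Hence $P_m\Phi_x^2\gtrsim m^{1/35}(P_m\Phi_x)^2$. For large $m$ this contradicts the second inequality in (3.4). $\square$

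## 5 Conclusion and further discussion

A single penalized fit per query point, with a fixed kernel and positive weights, can exploit arbitrarily high regularity. For the weight (1.3) and $q=2$, this happens exactly in dimensions four and above.

Several questions remain open.

- Theorem 2.3(a) concerns the weight (1.3) and does not exclude other weights in low dimension.
- We have not shown that the logarithm for $\tau=4$ is necessary.
- The exponent in Theorem 2.2 is below the minimax one, and the case $q=1$ is not covered.
- The proofs use a smooth density and the absence of a boundary.

## Appendix 1: Estimates for the approximation error

Let $X_1,\dots,X_n$ be the operators of multiplication by the coordinates, and put $\nu=\mu\sigma^2$. For a bounded operator $Z$ on $L^2_{\rho_X}$, define

$$\mathcal CZ=\sum_{i=1}^n[X_i,[X_i,Z]],\qquad \mathcal MZ=\mu\,\mathcal CZ+AZ+ZA+\nu Z.$$

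If $Z$ has kernel $Z(x,t)$, then $\mathcal CZ$ has kernel $|x-t|^2Z(x,t)$.

**Lemma A.1** *If $Z$ is self-adjoint and $\mathcal MZ\ge0$, then $Z\ge0$.*

*Proof* Suppose that the bottom of the spectrum of $Z$ is $-a<0$. Put $Y=Z+aI\ge0$. Then $\mathcal MY\ge a(2A+\nu I)\ge a\nu I$.

Choose unit vectors $v_l$ with $Yv_l\to0$. With $U=A+\frac\nu2I+\mu\sum_iX_i^2$,

$$\langle(\mathcal MY)v_l,v_l\rangle=2\langle Yv_l,Uv_l\rangle-2\mu\sum_i\langle YX_iv_l,X_iv_l\rangle\le o(1).$$

This is a contradiction. $\square$

*Proof of Proposition 3.1*

**Step 1: an inequality for the error operator.** Let $A(x,t)$ be the continuous kernel of $A$. By (3.1), $f_x^*(x)=(Sf_\rho)(x)$, where $S$ is the Hilbert–Schmidt operator with kernel

$$S(x,\cdot)=(\mu D_x+A)^{-1}A(x,\cdot).$$

In operator form this definition says $\nu S+\mu\,\mathcal CS+SA=A$. Put $E=I-S$, so that $\mathcal D=\|Ef_\rho\|^2$. Since $\mathcal CI=0$,

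$$\mu\,\mathcal CE=\nu(I-E)-EA.$$

For $Q=E^*E$, the Leibniz rule gives

$$\mathcal CQ=(\mathcal CE)^*E+E^*\mathcal CE-2\sum_i[X_i,E]^*[X_i,E].$$

Dropping the last sum, we obtain

$$\mathcal MQ\le\nu(E+E^*-Q)=\nu(I-S^*S)\le\nu I. \tag{A.1}$$

**Step 2: a barrier.** Let $k=\lceil2r\rceil\ge2$, and let $C_1$ be a large constant. Put

$$N=L^k,\qquad\epsilon=(C_1h)^{k\gamma},\qquad R=(\epsilon+N)^{-1},\qquad F=\epsilon R.$$

With $N_i'=[X_i,N]$ and $N_i''=[X_i,N_i']$,

$$[X_i,[X_i,R]]=2RN_i'RN_i'R-RN_i''R.$$

By (F2), the skew-adjoint operator $N_i'$ has order $-k\gamma-1$, and $N_i''$ has order $-k\gamma-2$. Using $R\le N^{-1}$ and (F1), we get

$$\|R^{1/2}N_i'w\|^2+|\langle N_i''w,w\rangle|\lesssim\|w\|^2_{H^{-k\gamma/2-1}}\asymp\langle NL^{2/\gamma}w,w\rangle.$$

Taking $w=Rv$ shows that $\mathcal CF\ge-C_2\,FRNL^{2/\gamma}$, where $C_2$ does not depend on $C_1$.

We claim that $C_2\mu RNL^{2/\gamma}\le A$. At an eigenvalue $\omega^{-\gamma}$ of $L$, this reads

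$$C_2(h\omega)^{j\gamma-2}\le1+(C_1h\omega)^{k\gamma}.$$

Since $0<j\gamma-2\le k\gamma$, it holds once $C_1^{j\gamma-2}\ge C_2$. Therefore $\mu\,\mathcal CF\ge-AF$, and so $\mathcal MF\ge AF+\nu F$.

Next, $\nu\le h^{(j+2r)\gamma}\le h^{k\gamma}$. For large $C_1$ we thus have $\nu\|L\|^{k-j}\le\epsilon$, which gives $\nu N\le\epsilon A$. Multiplying by $R$ yields $\nu(I-F)\le AF$. Hence

$$\mathcal MF\ge\nu I. \tag{A.2}$$

**Step 3: comparison.** By (A.1), (A.2) and Lemma A.1, $Q\le F$. Since $2r/k\le1$, we have $\epsilon/(\epsilon+s)\le(\epsilon/s)^{2r/k}$ for all $s>0$. Thus

$$\mathcal D\le\langle Ff_\rho,f_\rho\rangle\le(C_1h)^{2r\gamma}\|L^{-r}f_\rho\|^2.\qquad\square$$

## Appendix 2: Estimates for the sample error

Fix $x$, and write $D=D_x$, $u=u_x$ and $B=B(x,h)$. We have $u\gtrsim1$ on $X$ and $u\le h^{-2}$ outside $B$. Integration over dyadic shells gives

$$P(u1_B)\lesssim h^{\tau-2},\qquad P(u^21_B)\lesssim\Lambda h^{\tau-4}. \tag{B.1}$$

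We first treat $j=2$, so that $\mu=h^{2\gamma-2}$. On $\mathcal H_K$ we use the Hilbert norm $\|v\|_h^2=\|v\|^2+h^\gamma\|v\|_K^2$. By (F3) and (B.1),

$$\|v\|_\infty\lesssim h^{-\tau/2}\|v\|_h,\qquad\|\sqrt u\,v\|\lesssim h^{-1}\|v\|_h. \tag{B.2}$$

If $v=Lw+aK_t$, then $\|v\|_K^2=\langle\sqrt D\,w,\sqrt u\,v\rangle+av(t)$. Hence (B.2) gives

$$\|v\|_h\lesssim\|v\|+\sqrt\mu\,\|\sqrt D\,w\|+|a|h^{\gamma-\tau/2}. \tag{B.3}$$

Put $T=\mu+LuL$ and $J=\mu D+L^2$. Since $TL=LuJ$, we have $T^{-1}Lu=LJ^{-1}$. Define

$$g_t=T^{-1}K_t,\qquad R_1(t,t')=\langle K_t,T^{-1}K_{t'}\rangle,\qquad R_2(t,t')=\langle K_t,J^{-1}K_{t'}\rangle,$$

$$\ell(t)=h^{-\tau}(1+h^2u(t)).$$

**Lemma B.1** *For all $t\in X$,*

$$u(t)R_1(t,t)+\mu\,u(t)\|g_t\|_h^2+R_2(t,t)\lesssim\ell(t).$$

*Proof* On $B(t,h)$ we have $D\lesssim D(t)+h^2$. By (F1) and (F3) with $b=\gamma$,

$$(Lg)(t)^2\lesssim h^{-\tau}(D(t)+h^2)\big(\|\sqrt u\,Lg\|^2+\mu\|g\|^2\big).$$

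The last factor is $\langle Tg,g\rangle$, and $R_1(t,t)=\sup_g(Lg)(t)^2/\langle Tg,g\rangle$. This proves the first bound.

Next, $g_t=\mu^{-1}(K_t-LuLg_t)$ and

$$R_1(t,t)=\mu\|g_t\|^2+\|\sqrt u\,Lg_t\|^2. \tag{B.4}$$

So (B.3) gives $\mu\|g_t\|_h^2\lesssim R_1(t,t)+h^{2-\tau}$, which proves the second bound.

Finally, (B.2) and (B.3) with $a=0$ give $(Lw)(t)^2\lesssim h^{-\tau}\langle Jw,w\rangle$. Hence $R_2(t,t)\lesssim h^{-\tau}$. $\square$

*Proof of Proposition 3.2*

**Step 1: the data-free solution.** We have $f^*:=f_x^*=Lg^*$, where $g^*=T^{-1}Luf_\rho$ minimizes $\|\sqrt u(Lg-f_\rho)\|^2+\mu\|g\|^2$. Comparison with $g=L^{-1}f_\rho$ gives

$$\|\sqrt u(f^*-f_\rho)\|^2+\mu\|g^*\|^2\lesssim\mu.$$

Since $\mu g^*=L[u(f_\rho-f^*)]$, (B.3) yields $\|g^*\|_h\lesssim1$. Therefore

$$\|f^*\|_\infty\lesssim1,\qquad\sqrt\mu\,\|g^*\|_\infty\lesssim h^{\gamma-1-\tau/2}\le1. \tag{B.5}$$

**Step 2: an exact equation for the error.** Let $\hat f$ solve (1.2), and put $\hat g=\mu^{-1}\hat L[u(y-\hat f)]$. The normal equations say that $\hat g(x_i)=m\alpha_i$. Thus $\hat f=\hat L\hat g$. The differences $\delta f=\hat f-f^*$ and $\delta g=\hat g-g^*$ satisfy

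$$\delta f=L\,\delta g+\xi_2,\qquad\mu\,\delta g+Lu\,\delta f=\xi_1,$$

where $\xi_1=(\hat L-L)[u(y-\hat f)]$ and $\xi_2=(\hat L-L)\hat g$. Hence

$$\delta g=T^{-1}\xi_1-LJ^{-1}\xi_2,\qquad \delta f=LT^{-1}\xi_1+(I-LT^{-1}Lu)\xi_2.$$

Observe that

$$\big((I-LT^{-1}Lu)K_{t'}\big)(t)=(K_t-LuLg_t)(t')=\mu g_t(t').$$

Introduce $v=(\sqrt u\,\delta f,\sqrt\mu\,\delta g)^T$, $V=(\sqrt u\,(y-f^*),\sqrt\mu\,g^*)^T$, $\Sigma=\mathrm{diag}(-1,1)$, and

$$\Gamma(t,t')=\begin{pmatrix}\sqrt{u(t)u(t')}\,R_1(t,t')&\sqrt{\mu u(t)}\,g_t(t')\\ \sqrt{\mu u(t')}\,g_{t'}(t)&-R_2(t,t')\end{pmatrix}.$$

The formulas for $\delta f$ and $\delta g$ become

$$v(t)=\Delta\big[\Gamma(t,\cdot)(V+\Sigma v)\big]. \tag{B.6}$$

All functions involved are continuous, so this holds for every $t$.

**Step 3: factorization.** By Lemma B.1, each entry of $\Gamma(t,t')$ is the inner product of a vector depending on $t$, of squared norm $\lesssim\ell(t)$, with a vector depending on $t'$, of squared norm $\lesssim\ell(t')$. For the diagonal entries, use $\sqrt{u(t)}\,T^{-1/2}K_t$ and $J^{-1/2}K_t$. For the other two, pair $\sqrt{\mu u(t)}\,g_t$ with the evaluation functional of $(\mathcal H_K,\|\cdot\|_h)$, which is bounded by (B.2).

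Let $\mathcal G$ be the direct sum of these four Hilbert spaces. We obtain nonrandom linear maps $a(t),b(t):\mathbb R^2\to\mathcal G$, continuous in $t$, with

$$\Gamma(t,t')=a(t)^*b(t'),\qquad\|a(t)\|^2+\|b(t)\|^2\lesssim\ell(t).$$

By (B.6), $v(t)=a(t)^*\theta$ with $\theta=\Delta[b(V+\Sigma v)]$. Thus

$$\theta=\theta_0+Z\theta,\qquad\theta_0=\Delta[bV],\qquad Z=\Delta[b\Sigma a^*].$$

Let $a_1(x)$ be the first column of $a(x)$. Since $u(x)=\sigma^{-2}$, we have $\sigma\|a_1(x)\|\lesssim h^{1-\tau/2}$ and

$$\delta f(x)=\sigma\langle a_1(x),\theta_0\rangle+\sigma\langle a_1(x),\theta-\theta_0\rangle=:I_1+I_2.$$

**Step 4: the linear term.** Explicitly,

$$I_1=\Delta\big[uR_1(x,\cdot)(y-f^*)+\mu g_xg^*\big].$$

For $t\in B$, Lemma B.1 gives $R_1(x,t)^2\le R_1(x,x)R_1(t,t)\lesssim h^{4-2\tau}$. Outside $B$ we use $u\le h^{-2}$, $R_1(x,\cdot)=Lg_x$ and (B.4). Together with (B.1) and (B.5), this gives

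$$m\,\mathbb EI_1^2\lesssim h^{4-2\tau}\Lambda h^{\tau-4}+h^{-2}R_1(x,x)\lesssim\Lambda h^{-\tau}.$$

**Step 5: the remainder.** Put $\zeta=\|Z\|_{HS}+h^{1-\tau/2}\|\theta_0\|$. If $\zeta\le1/2$, then $\|\theta-\theta_0\|\le2\|Z\|\|\theta_0\|$, so $|I_2|\lesssim\zeta^2$. In all cases,

$$\min\{1,I_2^2\}\lesssim\min\{1,\zeta^4\}.$$

Both $Z$ and $h^{1-\tau/2}\theta_0$ have the form $\Delta\xi$ for a fixed Hilbert-valued function with $\|\xi(t,y)\|\lesssim\ell(t)$. For the second one, this uses $|V|\lesssim\sqrt u$ and $h^{2-\tau}u\le\ell$.

Split each $\xi$ as $\xi1_B+\xi1_{X\setminus B}$, and correspondingly $\zeta\le\zeta_1+\zeta_2$. By (B.1),

$$\mathbb E\zeta_1^2\lesssim\frac{P(\ell^21_B)}m\lesssim\frac\Lambda{mh^\tau}.$$

Outside $B$ we have $\ell\le2h^{-\tau}$, and expanding the fourth moment gives $\mathbb E\zeta_2^4\lesssim m^{-2}h^{-4\tau}$. Since $\min\{1,\zeta^4\}\lesssim\zeta_1^2+\zeta_2^4$, the proposition follows for $j=2$.

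**Step 6: the case $j=1$.** Now $\mu=h^{\gamma-2}$. Let $T=\mu+Lu$ act on $\mathcal H_K$, where it is self-adjoint and

$$\langle Tf,f\rangle_K=\mu\|f\|_K^2+\|\sqrt u\,f\|^2.$$

Put $R_1(t,t')=\langle K_t,T^{-1}K_{t'}\rangle_K$. Then (F3) with $b=\gamma/2$ gives $u(t)R_1(t,t)\lesssim\ell(t)$ as before. Also $P(uR_1(x,\cdot)^2)\le R_1(x,x)$.

The function $f^*=T^{-1}Luf_\rho$ minimizes $\|\sqrt u(f-f_\rho)\|^2+\mu\|f\|_K^2$, so $\|f^*\|_K\le\|f_\rho\|_K$. The normal equation gives

$$\delta f=T^{-1}(\hat L-L)[u(y-\hat f)].$$

This is (B.6) with only the first components of $v$ and $V$ and the upper left entry of $\Gamma$. Steps 3–5 apply with the other entries omitted. $\square$

## Appendix 3: Estimates for the $l^q$-regularizer

*Proof of Proposition 3.3* Fix $x$ and write $D=D_x$, $u=u_x$. Let $r=2k+2$, $g_0=L^{-1}f_\rho$ and $\varphi(s)=|s+c|^{q-1}\operatorname{sgn}(s+c)$. Since $g_0+c$ has no zero, there is $\psi\in C^\infty(\mathbb R)$ that equals $\varphi$ on a neighbourhood of $g_0(X)$. Define

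$$g_{i+1}=g_0-\mu L^{-1}\big[D\,L^{-1}\psi(g_i)\big],\qquad0\le i<k.$$

Put $s_i=(2k-2i+1)\gamma$, so that $g_0\in H^{s_0}$. By (F1) and (F4), the map $g\mapsto L^{-1}[DL^{-1}\psi(g)]$ is bounded and Lipschitz from bounded subsets of $H^{s_i}$ to $H^{s_{i+1}}$, uniformly in $x$ and $\sigma\le1$. By induction,

$$\|g_i-g_{i-1}\|_{H^{s_i}}\lesssim\mu^i,\qquad1\le i\le k.$$

For small $\mu$ it follows that $\psi(g_i)=\varphi(g_i)$ for all $i$. The function $\tilde f=Lg_k=f_\rho-\mu DL^{-1}\varphi(g_{k-1})$ is uniformly bounded and satisfies

$$|\tilde f(x)-f_\rho(x)|\lesssim\sigma^2,\qquad L[u(y-\tilde f)]=\mu\varphi(g_{k-1}). \tag{C.1}$$

Regard $\hat g=(m\alpha_i)_i$ as an element of $L^2(P_m)$. Its optimality condition is $\mu\varphi(\hat g)=\hat L[u(y-\hat L\hat g)]$. By (C.1), at the sample points,

$$\mu\big(\varphi(\hat g)-\varphi(g_k)\big)+\hat Lu\hat L(\hat g-g_k)=\xi, \tag{C.2}$$

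where

$$\xi=(\hat L-L)[u(y-\tilde f)]-\hat L\big[u\,(\hat L-L)g_k\big]+\mu\big(\varphi(g_{k-1})-\varphi(g_k)\big).$$

We have $Pu\lesssim1$ and $Pu^2\lesssim\Lambda$. By Chebyshev's inequality, the event $\Omega=\{P_mu\le Pu+1\}$ fails with probability $\lesssim\Lambda/m$. Computing variances in $\mathcal H_K$ gives

$$\mathbb E\big[\|\xi\|_\infty^21_\Omega\big]\lesssim\Lambda/m+\mu^{2k+2}. \tag{C.3}$$

Since $\varphi'(s)=(q-1)|s+c|^{q-2}$, for bounded $b$ and all real $a$ we have

$$(\varphi(a)-\varphi(b))(a-b)\gtrsim\frac{|a-b|^2}{1+|a-b|}.$$

Take the inner product of (C.2) with $\hat g-g_k$ in $L^2(P_m)$, and put $d=P_m|\hat g-g_k|$. The operator $\hat Lu\hat L$ is positive and $s^2/(1+s)$ is convex on $[0,\infty)$. Jensen's inequality therefore gives $\mu d^2/(1+d)\lesssim\|\xi\|_\infty d$, so

$$\min\{1,d\}\lesssim\|\xi\|_\infty/\mu.$$

Finally, (C.1) gives

$$|f_{\mathbf z,\eta}(x)-f_\rho(x)|\lesssim d+\|(\hat L-L)g_k\|_\infty+\sigma^2.$$

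The middle term has second moment $O(1/m)$. The claim follows from (C.3) and the bound on the probability that $\Omega$ fails. $\square$

## Appendix 4: Estimates for the lower bound

*Proof of Proposition 3.4* Let

$$\mathcal F=\{1,\ t_1,\dots,t_n,\ |t|^2,\ L^21\},$$

where $t_1,\dots,t_n$ are the coordinate functions. Choose $a>0$ with $|aF|\le M/2$ for all $F\in\mathcal F$. The $n+3$ measures are given by $y=aF(t)\pm M/2$ with an independent fair sign.

Put $V=m^\varepsilon$. We write $s\preceq s'$ if $s\le V^Cs'$ for large $m$, with $C$ independent of $\varepsilon$, $m$, $\sigma$ and $\eta$. Only finitely many radii $\succeq1$ occur below. We choose $\varepsilon_0<1$ so small that all of them exceed $m^{-1/(2\tau)}$.

**Step 1: choice of the inputs.** Put $\nu=\eta/m$ and $\Phi=\Phi_x$. The estimator is $f_{\mathbf z,\eta}(x)=P_m(Wy)$, where

$$W=\Phi\hat L(\nu+\hat L\Phi\hat L)^{-1}K_x\in L^2(P_m).$$

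Put $e(f)=f(x)-P_m(Wf)$. Given the inputs, $U=f_{\mathbf z,\eta}(x)-aF(x)$ is a constant plus a Rademacher sum. Thus

$$\mathbb EU^2=a^2e(F)^2+\frac{M^2}{4m}P_mW^2,\qquad \mathbb EU^4\le3(\mathbb EU^2)^2.$$

The truncated error is at least $\min\{|U|,M/2\}$. By the Paley–Zygmund inequality, its conditional second moment is $\gtrsim\min\{1,\mathbb EU^2\}$.

For large $m$, with probability at least $1/2$ the inputs satisfy both (3.3) and

$$\|\hat L^21-L^21\|_\infty\lesssim m^{-1/2}.$$

The first follows from Chernoff's bound on a polynomially large net of balls. The second follows from Chebyshev's inequality in $\mathcal H_K$, since $\hat L^21-L^21=\hat L(\hat L-L)1+(\hat L-L)L1$.

By Markov's inequality we may therefore fix such inputs, and a point $x$, with

$$P_mW^2\lesssim V,\qquad|e(F)|\lesssim(V/m)^{1/2}\quad(F\in\mathcal F). \tag{D.1}$$

**Step 2: positivity near $x$.** Put $k=K_x-\hat LW$, so that $k(t)=e(K_t)$, and put $G=\hat Lk$. The formula for $W$ gives

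$$\nu W=\Phi G \tag{D.2}$$

at the sample points. By (D.1), $\|k\|_K+\|G\|_K\preceq1$. Hence $k$ and $G$ have Hölder norms $\preceq1$.

Take a smooth bump $0\le\chi\le1$ with $\chi(x)=1$, supported in $B(x,V^{-2/\tau})$, and with $\|\chi\|_{H^\gamma}\preceq1$. By (3.3) and (D.1), $|P_m(W\chi)|\lesssim V^{-1/2}$. Thus

$$\tfrac12\le e(\chi)=\langle k,L^{-1}\chi\rangle\preceq\|k\|_\infty.$$

By Hölder continuity, $|k|\succeq1$ on some ball of radius $\succeq1$. So (3.3) gives $P_mk^2\succeq1$. Since $GW\ge0$ by (D.2),

$$G(x)=P_m(K_xk)=P_mk^2+P_m(GW)\succeq1.$$

It follows that $G\succeq1$ on a ball $B$ centred at $x$ of radius $\succeq1$.

**Step 3: the two inequalities.** The weight $\Phi$ decreases with the distance from $x$, so $P_m(\Phi^21_B)\ge P_m(B)\,P_m\Phi^2$. Hence (D.1) and (D.2) give

$$P_m\Phi^2\preceq P_m(\Phi^2G^2)=\nu^2P_mW^2\preceq\nu^2. \tag{D.3}$$

On the other hand, $P_mW=1-e(1)\ge1/2$, so $\nu\le2P_m(\Phi G)\preceq P_m\Phi$. This proves the second inequality in (3.4).

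Now divide (D.2) by $\Phi$ and average. Since $P_mG=P_m(k\,\hat L1)=e(\hat L^21)$ and $1/\Phi=1+\sigma^{-2}|\cdot-x|^2$, we obtain

$$1=e(1)+\sigma^{-2}e(|\cdot-x|^2)+\nu^{-1}e(\hat L^21).$$

By Step 1, each of the three values of $e$ has modulus $\preceq m^{-1/2}$. By (D.3), $\nu\succeq\min_X\Phi\gtrsim\min\{1,\sigma^2\}$. Therefore $\min\{1,\sigma^2\}\preceq m^{-1/2}$, which is the first inequality in (3.4). $\square$
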